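# The exact mean field of two timescale stochastic approximation with discontinuous drift and Markov noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two timescale stochastic approximation when the drift functions and the transition matrix of the Markov noise depend discontinuously on the iterates. The data are assumed to be definable in an o-minimal structure, and the additive noise to have a density. We show that the mean field is the closed convex hull of the velocities of certain finite dimensional stationary random walks, which we call cells. Under an irreducibility condition and with a unique fast equilibrium, the limit set theorem has a converse: the limit sets that occur under rare, negligible disturbances are exactly the internally chain transitive sets of the resulting inclusion. Without disturbances, and for a generic strongly monotone fast problem, the slow inclusion reduces outside a null set to an explicit o.d.e. As an application, we show that Polyak's switching method for constrained convex optimization is correct for all problems if and only if its samples are independent, whereas a two timescale version is correct for every irreducible chain.

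## 1 Introduction

A two timescale stochastic approximation scheme with Markov noise has the form

$$
\begin{aligned}
X_{n+1}&=X_n+a(n)\big[h_1(X_n,Y_n,S_n)+M^{(1)}_{n+1}\big],\\
Y_{n+1}&=Y_n+b(n)\big[h_2(X_n,Y_n,S_n)+M^{(2)}_{n+1}\big].
\end{aligned}\tag{1}
$$

Here $b(n)/a(n)\to0$, and $S_{n+1}$ is drawn from row $S_n$ of a transition matrix $\Pi(X_n,Y_n)$. Write $z=(x,y)$ and $h=(h_1,h_2)$, and let $\mu_z$ be a stationary distribution of $\Pi(z)$. For regular data one replaces $h$ by its average $\bar h(z)=\sum_s\mu_z(s)h(z,s)$ and obtains an o.d.e. on each timescale [2, 3].

Subgradients, signs, greedy choices and feasibility tests all make the drift discontinuous. One must then both average over $s$ and convexify in $z$, and these operations do not commute.

Yaji and Bhatnagar [1], extending [4, 5], convexify first. They embed $h$ in an upper semicontinuous map $H$ with compact convex values, and their inclusions are built from the sets

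$$\sum_s\mu_z(s)H(z,s).\tag{2}$$

This gives a valid bound when $\Pi$ is continuous. However, it lets every state choose its own side of a discontinuity, and it can be too large to decide where an algorithm converges.

Averaging first gives the smaller Filippov set $\mathcal F(z)$, the closed convex hull of the essential cluster values of $\bar h$ at $z$ [6]. This is valid for martingale noise with a density [7]. We shall see that it fails for Markov noise. An iterate held at a discontinuity crosses it every few steps, so its side remains correlated with the state of the chain, however small the steps are. Our aim is to find the dynamics that (1) actually follows.

### 1.1 Contributions of this paper and comparison with earlier work

We magnify the data by the step sizes and run the recursion in the limiting picture. If this walk has a stationary distribution modulo the directions in which the picture is constant, we call the picture together with that distribution a *cell*. The results are as follows.

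1. Both timescales track inclusions built from the velocities of cells (Theorem 5.2). No continuity of $h$ or $\Pi$, no ergodicity and no fast attractor is assumed.
2. With irreducible noise and a unique fast equilibrium, the description is exact. Every bounded solution, and every internally chain transitive set, is realized under some rare and negligible disturbance (Theorem 5.3).
3. Without disturbances, an attracting discontinuity selects a single cell (Theorem 5.4). For almost every constant shift of a strongly monotone fast problem, the slow inclusion becomes an o.d.e. outside a null set (Theorem 5.5).
4. Filippov's set gives the wrong limit for every irreducible chain whose samples are not independent, even in a strongly convex problem. A second timescale removes this error (Theorem 6.1).

Compared with [1], we assume more in three respects: the state space is finite, the data and step sizes are definable, and the additive noise is i.i.d. with a density. Fort et al. [9] treat discontinuous drifts under conditions that make the mean field continuous. Borkar [10] dispenses with the fast attractor for Lipschitz data. Discontinuous gradients on one timescale are studied in [8, 18, 20].

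The closest antecedents of cells come from queueing theory. They are Malyshev's induced chains on the faces of an orthant [11] and the compactified fast process of Hunt and Kurtz [12]. There the faces are given in advance. Here they arise from an arbitrary definable geometry, which may have cusps and is magnified at two different rates.

Several other ideas are borrowed. The environment seen from the particle is a classical tool [13]. That ergodic measures live on single orbits when orbits are locally closed is the principle of Glimm and Effros [14]. The converse limit set theorem for flows is due to Benaïm and Hirsch [23]. Section 5.4 adapts the aiming condition of [18] and the dimension counts of [19].

### 1.2 Overview of the analysis and organization of the paper

The magnified data around the current iterate form, asymptotically, a weak Feller chain on a compact space. This chain has many stationary distributions, as does the noise in [1]. The main step is to classify them. A definable function gains a translation symmetry when it is shifted to infinity, and this confines each ergodic distribution to one finite dimensional orbit.

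Section 2 proves the facts about definable functions that we need. Section 3 states the assumptions and defines the mean fields. Section 4 contains the classification, and Section 5 analyzes the recursion. Section 6 gives the application, and Section 7 lists open questions.

## 2 Background

Throughout, $C$ denotes a finite constant that may change from line to line.

### 2.1 Definable functions

Fix an o-minimal structure on the real field that contains the real power functions, for example $\mathbb R_{\mathrm{an},\exp}$. In that structure, any function assembled in finitely many steps from polynomials, $\exp$, $\log$, maxima and indicators of inequalities is definable.

A definable subset of a definable manifold is *thin* if it has smaller dimension. Thin sets are null and have thin closure. We use the following facts [15, 16].

- **(O1)** A definable real function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded over a definable family. A definable set is a finite disjoint union of definable $C^3$ manifolds. A definable map is continuous off a thin set, and the critical values of a definable $C^1$ map form a thin set. Dimension is additive over fibres of constant dimension and does not increase under definable maps.
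- **(O2)** A definable family of non-empty sets has a definable selection.
- **(O3)** Let $D$ be a definable manifold, and let $f$ be a definable map on $D\times(0,1)$ that is bounded on bounded sets. For $u$ outside a thin subset of $D$, $f(u',\eta)$ has a limit as $(u',\eta)\to(u,0)$. This follows from (O1) and the fibrewise continuity theorem [15, Ch. 6, §2].
- **(O4)** Given a pointwise bounded sequence from a definable family of maps, its pointwise limit along an ultrafilter is definable. This is a form of the Marker–Steinhorn theorem [17].

### 2.2 Limits of definable families

Convergence of functions on $\mathbb R^d$ is meant in $L^1_{\mathrm{loc}}$. Composition with invertible affine maps is jointly continuous in this topology. Put

$$\tau_wg=g(w+\cdot),\qquad V(g)=\{e\in\mathbb R^d:\ \tau_{te}g=g\text{ for all }t\in\mathbb R\}.$$

Then $V(g)$ is a subspace, $V(\tau_wg)=V(g)$, and $g\mapsto\dim V(g)$ is upper semicontinuous.

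**Lemma 2.1** [compactness and curves]. *Let $\{g_p\}_{p\in\mathcal P}$ be a definable family of maps on $\mathbb R^d$, uniformly bounded on each bounded set.*

*(i) Every sequence in the family has a subsequence that converges to a definable map.*

*(ii) Suppose $g_{p_k}\to g$ and $r(p_k)\to0$, where $r\ge0$ is definable. Then there is a definable $C^1$ curve $p(\eta)$ such that $g_{p(\eta)}\to g$ and $r(p(\eta))\to0$ as $\eta\downarrow0$.*

**Proof.** (i) By (O1), the restrictions of the $g_p$ to lines parallel to the axes have locally uniformly bounded variation. Hence $\int_D|\tau_wg_p-g_p|\le C_D|w|$ for bounded $D$ and $|w|\le1$. The Kolmogorov–Riesz theorem gives a subsequence that converges in $L^1_{\mathrm{loc}}$ and a.e. By (O4), the limit has a definable representative.

(ii) We may assume that $g$ is definable and that $g_{p_k}\to g$ a.e. Let $\mathcal P_\eta$ be the set of $p$ such that $r(p)<\eta$ and every ball of radius $\eta$ centred in $\{|u|\le1/\eta\}$ contains a point where $|g_p-g|<\eta$. These sets form a definable family. Using a finite net of points of convergence, we see that $p_k\in\mathcal P_\eta$ for large $k$.

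Choose $p(\eta)\in\mathcal P_\eta$ by (O2). This curve is $C^1$ for small $\eta$. For a.e. $u$, the map $g$ is continuous at $u$, and by (O3) $g_{p(\eta)}(u')$ has a limit as $(u',\eta)\to(u,0)$. By the definition of $\mathcal P_\eta$, this limit is $g(u)$. Bounded convergence finishes the proof. ∎

**Lemma 2.2** [gain of symmetry]. *Let $g$ be bounded and definable. If $w_k\in V(g)^\perp$, $|w_k|\to\infty$ and $\tau_{w_k}g\to g'$, then $V(g')\supsetneq V(g)$.*

**Proof.** Clearly $V(g')\supseteq V(g)$. Lemma 2.1(ii) with $r(w)=1/|w|$ gives a definable curve in $V(g)^\perp$ that tends to infinity and along which $\tau_wg\to g'$. By (O1), its unit tangent converges to a unit vector $e\in V(g)^\perp$.

Parametrize the curve by arc length $\ell$. Then $w(\ell+t)-w(\ell)\to te$ as $\ell\to\infty$. Therefore

$$g'=\lim_{\ell\to\infty}\tau_{w(\ell+t)-w(\ell)}\tau_{w(\ell)}g=\tau_{te}g'$$

for every $t$, and $e\in V(g')$. ∎

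### 2.3 Differential inclusions and their limit sets

A *Marchaud map* is a set-valued map with closed graph, linear growth and non-empty compact convex values. Its differential inclusion (DI) has a solution through every point.

A non-empty compact set is *internally chain transitive* if, for all $\eta,T>0$, any two of its points can be joined by finitely many solution segments that lie in the set and last longer than $T$. Jumps of size at most $\eta$ are allowed between segments and at the two ends.

Consider a bounded, uniformly continuous path, all of whose limits under time shifts to $+\infty$ are solutions. Its limit set is internally chain transitive [5, Thms. 4.1 and 4.3].

## 3 Recursion and assumptions

Let $\mathcal S$ be finite. Let $d=d_1+d_2$, $Z_n=(X_n,Y_n)\in\mathbb R^d$ and $A_n=\operatorname{diag}(a(n)I_{d_1},b(n)I_{d_2})$. We study

$$Z_{n+1}=Z_n+A_n\big[h(Z_n,S_n)+M_{n+1}+E_n\big],\tag{3}$$

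where $Z_n,S_n,M_n,E_n$ are adapted to a filtration $\{\mathscr F_n\}$. Recursion (1) is the case $E\equiv0$. A single timescale is the case $d_2=0$.

For $c\in\{a,b\}$, a sequence of *$c$-windows* is a sequence of integer intervals $I_j$ whose left endpoints $n_j$ tend to infinity and whose lengths $T_j=\sum_{n\in I_j}c(n)$ are bounded.

- **(A1)** The maps $h$ and $\Pi$ are definable, each $\Pi(z)$ is a stochastic matrix, and $|h(z,s)|\le C(1+|z|)$.
- **(A2)** Given $\mathscr F_n$, the variables $S_{n+1}$ and $M_{n+1}$ are independent, with laws $\Pi(Z_n)(S_n,\cdot)$ and $q(m)\,dm$. The density $q$ has mean zero and finite variance.
- **(A3)** $a(n)=(n+1)^{-\alpha}$ and $b(n)=(n+1)^{-\beta}$, with $\frac12<\alpha<\beta\le1$.
- **(A4)** $E_n=0$ outside a deterministic sequence of indices whose gaps tend to infinity. Almost surely, $\sum_{I_j}a(n)E^{(1)}_n\to0$ for all $a$-windows and $\sum_{I_j}b(n)E^{(2)}_n\to0$ for all $b$-windows.
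- **(A5)** $\sup_n|Z_n|<\infty$ almost surely.

Assumption (A2) allows Gaussian noise of arbitrarily small variance. In (A4), the condition on sums is the additive noise condition of [1]. The condition on gaps says that disturbances are rare. Assumption (A5) is the usual stability assumption. For the converse and for uniqueness we also need irreducibility.

- **(A6)** $q>0$ a.e., and there is an irreducible non-negative matrix $\Pi_0$ with $\Pi(z)\ge\Pi_0$ entrywise for all $z$.

Collect the data in the map $F(z)=(h(z,\cdot),\Pi(z))$. An *environment* is a locally integrable map $g=(g_h,g_\Pi)$ of the same type. Thus $g_h(u,s)\in\mathbb R^d$ and $g_\Pi(u)$ is a stochastic matrix.

**Definition** [tangent environment]. $\mathcal E(z)$ is the set of limits of $F(z_k+A_{n_k}\cdot)$, where $z_k\to z$ and $n_k\to\infty$.

**Definition** [cell]. Let $g\in\mathcal E(z)$, and let $P$ be the orthogonal projection onto $V(g)^\perp$. Choose a representative of $g$ that depends only on $Pu$. The *walk in $g$* is the Markov chain on $V(g)^\perp\times\mathcal S$ given by

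$$U_{n+1}=U_n+P\big[g_h(U_n,S_n)+M_{n+1}\big],\qquad S_{n+1}\sim g_\Pi(U_n)(S_n,\cdot).\tag{4}$$

A *cell* at $z$ is a pair $(g,\nu)$, where $\nu$ is a stationary probability distribution of (4). Its *velocity* is $v(g,\nu)=\int g_h\,d\nu\in\mathbb R^d$.

Every such $\nu$ is absolutely continuous in $u$, so the choice of representative does not matter. If $g$ is constant, then $V(g)^\perp=\{0\}$ and the velocity is an ordinary averaged drift. The other cells describe an iterate that stays within a few steps of a discontinuity.

The mean field is

$$\mathcal H(z)=\overline{\operatorname{co}}\,\{v(g,\nu):\ (g,\nu)\text{ is a cell at }z\}.$$

Let $\mathcal H_1(z)$ be its projection to $\mathbb R^{d_1}$. The fast DI is

$$\dot x\in\mathcal H_1(x,y),\qquad y\text{ fixed}.\tag{5}$$

Let $\lambda(y)$ be the union of the ranges of all bounded solutions of (5) defined on $\mathbb R$. The slow DI is

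$$\dot y\in\mathcal H_2(y):=\Big\{v:\ (0,v)\in\operatorname{co}\bigcup_{x\in\lambda(y)}\mathcal H(x,y)\Big\}.\tag{6}$$

Put $t^c(n)=\sum_{m<n}c(m)$. Interpolate $Z_n$ linearly at the times $t^a(n)$, and $Y_n$ at the times $t^b(n)$. The locally uniform limits on $\mathbb R$ of these two paths, under shifts tending to $+\infty$, are called *fast* and *slow limit trajectories* respectively. The main results say that they solve (5) and (6), and that this conclusion has a converse.

## 4 Mean fields and their properties

We observe the environment from the walker's position just before the additive noise acts. This gives the following transition kernel and mean drift:

$$
Q\phi(g,s)=\int\sum_{s'}g_\Pi(m)(s,s')\,\phi\big(\tau_{m+g_h(m,s)}g,\,s'\big)\,q(m)\,dm,
\qquad
\bar v(g,s)=\int g_h(m,s)\,q(m)\,dm .
$$

**Lemma 4.1.** *(i) The kernel $Q$ is weak Feller. The map $\bar v$ is continuous on every set of environments that satisfy a common bound $|g_h(u,s)|\le C(1+|u|)$.*

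*(ii) The set $\mathcal E(z)$ is non-empty and translation invariant, and its members are bounded and definable. If $\Lambda$ is compact, so is $\{(z,g):z\in\Lambda,\ g\in\mathcal E(z)\}$.*

**Proof.** For (i), pass to a.e. convergent subsequences, and use the joint continuity of translation and dominated convergence. In (ii), existence and definability follow from Lemma 2.1(i), and boundedness from (A1). Replacing $z_k$ by $z_k+A_{n_k}w$ gives translation invariance. Compactness follows from Lemma 2.1(i) and a diagonal argument. ∎

The *orbit* of $g$ is the set $O(g)$ of its translates.

**Proposition 4.2** [classification]. *Let $\gamma$ be a $Q$-stationary distribution on $\mathcal E(z)\times\mathcal S$.*

*(i) If $\gamma$ is ergodic, it is carried by $O(g)\times\mathcal S$ for a single $g$.*

*(ii) If $\gamma$ is carried by $O(g)\times\mathcal S$, then $\int\bar v\,d\gamma=v(g,\nu)$ for some cell $(g,\nu)$. Every cell velocity arises in this way.*

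*Consequently, $\mathcal H(z)$ is the set of all values of $\int\bar v\,d\gamma$.*

**Proof.** (i) The chain moves by translations, so $\dim V$ is constant along its paths. By ergodicity, $\dim V$ equals some constant $k$, $\gamma$-a.e.

By the ergodic theorem, almost every path of the stationary chain is dense in the support of $\gamma$. Such a path stays in one orbit. Hence the support lies in $\overline{O(g)}\times\mathcal S$ for some $g$ with $\dim V(g)=k$.

A point of $\overline{O(g)}\setminus O(g)$ is a limit of translates $\tau_{w_j}g$ with $w_j\in V(g)^\perp$ and $|w_j|\to\infty$. By Lemma 2.2 it has $\dim V>k$. Such points are therefore $\gamma$-null.

(ii) The map $w\mapsto\tau_wg$ is injective on $V(g)^\perp$. Indeed, suppose $\tau_wg=g$ with $0\ne w\in V(g)^\perp$. Lemma 2.2 with $w_j=jw$ would then give $V(g)\supsetneq V(g)$.

A continuous injection of a $\sigma$-compact space has a Borel inverse. So $\gamma$ is the law of $(\tau_Wg,S)$ for some $W\in V(g)^\perp$. Let $M$ be independent of $(W,S)$ with density $q$, and put $U=W+PM$. One step of $Q$ replaces $W$ by $U+Pg_h(U,S)$ and draws the new state from $g_\Pi(U)(S,\cdot)$. Hence the law $\nu$ of $(U,S)$ is stationary for (4), and $\int\bar v\,d\gamma=\mathbb E\,g_h(U,S)$.

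Conversely, if (4) is stationary with law $\nu$, then the law of $(\tau_{U_0+g_h(U_0,S_0)}g,S_1)$ is $Q$-stationary with mean drift $v(g,\nu)$.

Finally, the values $\int\bar v\,d\gamma$ form a compact convex set by Lemma 4.1. This set contains $\mathcal H(z)$ by (ii). It is contained in $\mathcal H(z)$ by (i), (ii) and ergodic decomposition. ∎

**Lemma 4.3.** *The map $\mathcal H$ is Marchaud. If $\Pi$ is continuous at $z$, then $\mathcal H(z)$ is contained in the union of the sets (2) over the stationary distributions of $\Pi(z)$.*

**Proof.** A weak Feller chain on a compact space has a stationary distribution, and limits of stationary distributions are stationary. The first claim thus follows from Lemma 4.1, Proposition 4.2 and (A1).

For the second claim, every $g\in\mathcal E(z)$ has $g_\Pi\equiv\Pi(z)$ and $\bar v(g,s)\in H(z,s)$. The $\mathcal S$-marginal of a stationary $\gamma$ is therefore stationary for $\Pi(z)$, and $\int\bar v\,d\gamma$ lies in the corresponding set (2). ∎

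**Lemma 4.4** [uniqueness]. *Under (A6), the walk (4) has at most one stationary distribution. If one exists, it is ergodic and equivalent to the product of Lebesgue and counting measure.*

**Proof.** Since $g_\Pi\ge\Pi_0$, a stationary distribution charges every state. Since $PM$ has an a.e. positive density, it is equivalent to the product measure. Distinct ergodic distributions are mutually singular, so there is at most one. ∎

**Remark.** Assume (A6) and $d_2=0$. Suppose the data jump across one smooth hypersurface and are continuous up to it from each side. On that hypersurface, $\mathcal H(z)$ is the convex hull of the two one-sided averaged drifts and at most one further vector. In contrast, (2) is a sum of $|\mathcal S|$ segments.

**Lemma 4.5** [decoupling]. *Assume (A6). Then $\mathcal H(z)\subseteq\mathcal F(z)$ in each of the following cases:*

*(i) $\Pi$ is constant and has equal rows;*

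*(ii) $h_1$ and $\Pi$ are continuous, and $h_2$ is continuous in $y$, uniformly for $x$ in bounded sets.*

**Proof.** For $g\in\mathcal E(z)$ we have $\sum_s\mu_z(s)g_h(u,s)\in\mathcal F(z)$ for a.e. $u$. It therefore suffices to show that $U$ and $S$ are independent in every cell. In case (i) this is immediate from (4).

In case (ii), $g$ does not depend on the last $d_2$ coordinates of $u$, so $V(g)^\perp\subseteq\mathbb R^{d_1}\times\{0\}$. Moreover $Pg_h$ and $g_\Pi$ are constant in $u$. The walk thus commutes with translations of $V(g)^\perp$. By Lemma 4.4, $\nu$ is translation invariant, which forces $V(g)^\perp=\{0\}$. ∎

## 5 Recursion analysis

Assumptions (A1)–(A3) hold throughout this section.

### 5.1 Preliminaries

Put

$$\tilde Z_n=Z_n-A_{n-1}M_n,\qquad g^n=F(\tilde Z_n+A_{n-1}\cdot),\qquad \xi_n=(\tilde Z_n,g^n,S_n).$$

Extend $Q$ to such triples by keeping the first coordinate fixed. Let $\Lambda$ be the limit set of $\{Z_n\}$. For $c$-windows with $T_j\to T>0$, define the occupation measures

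$$\Gamma_j=\frac1{T_j}\sum_{n\in I_j}c(n)\,\delta_{\xi_n}.$$

**Lemma 5.1** [occupation measures]. *Assume (A4) and (A5). Almost surely, for $c\in\{a,b\}$ and all such windows, the sequence $\{\Gamma_j\}$ is relatively compact. Each limit point $\gamma$ is $Q$-stationary and is carried by $\{(z,g,s):z\in\Lambda,\ g\in\mathcal E(z)\}$. Along the corresponding subsequence,*

$$\frac1{T_j}\sum_{n\in I_j}c(n)h(Z_n,S_n)\to\int\bar v\,d\gamma.\tag{7}$$

**Proof.** Write $h_n=h(Z_n,S_n)$ and $\mathscr G_n=\mathscr F_{n-1}\vee\sigma(S_n)$. The variable $\xi_n$ is $\mathscr G_n$-measurable, $M_n$ is independent of $\mathscr G_n$, and $F(Z_n)=g^n(M_n)$. Hence, given $\mathscr G_n$, the variable $h_n$ has mean $\bar v(\xi_n)$, and

$$\hat\xi_{n+1}=(\tilde Z_n,\ \tau_{M_n+h_n}g^n,\ S_{n+1})$$

has law $Q(\xi_n,\cdot)$.

Fix a countable family of bounded continuous functions $\phi$ that separates probability measures. By martingale convergence, (A1) and (A5), the series

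$$\sum c(n)\big[\phi(\hat\xi_{n+1})-Q\phi(\xi_n)\big],\qquad\sum c(n)\big[h_n-\bar v(\xi_n)\big],\qquad\sum c(n)M_{n+1}\tag{8}$$

all converge almost surely. Fix a sample path on which they converge and (A4), (A5) hold.

We have $\tilde Z_n-Z_n\to0$, so $\{\xi_n\}$ is relatively compact by Lemma 2.1(i). This gives the claims on compactness and on the support. The second series in (8) gives (7).

If $E_n=0$, then

$$g^{n+1}=F\big(Z_n+A_n(h_n+\cdot)\big),\qquad \tau_{M_n+h_n}g^n=F\big(Z_n+A_{n-1}(h_n+\cdot)\big).$$

The sequence $F(Z_n+A_{n-1}\cdot)$ is relatively compact, $h_n$ is bounded, and $A_{n-1}^{-1}A_n\to I$. Therefore $\phi(\xi_{n+1})-\phi(\hat\xi_{n+1})\to0$ along these indices. The remaining indices have vanishing weight in $I_j$, because their gaps tend to infinity and $c$ decreases.

Summation by parts gives $\sum_{I_j}c(n)[\phi(\xi_{n+1})-\phi(\xi_n)]\to0$. With the first series in (8), this yields $\int(Q\phi-\phi)\,d\Gamma_j\to0$. Since $Q$ is weak Feller, $\gamma$ is stationary. ∎

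On each ergodic component of $\gamma$ the coordinate $z$ is constant. So if the $z$-marginal of $\gamma$ is carried by a compact set $\Lambda'$, Proposition 4.2 gives

$$\int\bar v\,d\gamma\in\operatorname{co}\bigcup_{z\in\Lambda'}\mathcal H(z).\tag{9}$$

### 5.2 Faster and slower timescale analysis

**Theorem 5.2** [tracking]. *Assume (A1)–(A5). Almost surely:*

*(i) every point of $\Lambda$ lies on a fast limit trajectory, and every limit point of $\{Y_n\}$ lies on a slow one;*

*(ii) every fast limit trajectory solves (5), and hence $x\in\lambda(y)$ for all $(x,y)\in\Lambda$;*

*(iii) every slow limit trajectory solves (6).*

**Proof.** (i) By (8), (A4) and (A5), the increments of $Z$ over $a$-windows and of $Y$ over $b$-windows are at most $CT_j+o(1)$. The Arzelà–Ascoli theorem applies.

(ii) The increments of $Y$ over $a$-windows tend to zero, so a fast limit trajectory has the form $(x(\cdot),y)$. Apply (7) and (9) to the windows that correspond to a time interval $[t,t']$. This gives

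$$\frac{x(t')-x(t)}{t'-t}\in\operatorname{co}\bigcup_{r\in[t,t']}\mathcal H_1(x(r),y).$$

Let $t'\downarrow t$ at a point of differentiability of the Lipschitz function $x(\cdot)$, and use Lemma 4.3.

(iii) We first show that the fast drift averages to zero over $b$-windows. Put $\epsilon(n)=b(n)/a(n)$, which decreases to zero. Then

$$\sum_{I_j}b(n)h_1(Z_n,S_n)=\sum_{I_j}\epsilon(n)(X_{n+1}-X_n)-\sum_{I_j}b(n)M^{(1)}_{n+1}-\sum_{I_j}\epsilon(n)a(n)E^{(1)}_n.$$

The first sum on the right is $O(\epsilon(n_j))$, by summation by parts. The second tends to zero by (8).

For the third, cut $I_j$ into consecutive pieces of $a$-length between 1 and 2, the last possibly shorter. Let $k_i$ be their left endpoints. By (A4) and summation by parts, piece $i$ contributes $o(1)\epsilon(k_i)$, uniformly in $i$. Since $\sum_i\epsilon(k_i)\le\epsilon(n_j)+T_j$, the third sum tends to zero.

Now (7) and (9) give

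$$\Big(0,\frac{y(t')-y(t)}{t'-t}\Big)\in\operatorname{co}\bigcup\big\{\mathcal H(x,y):\ (x,y)\in\Lambda,\ y\in y([t,t'])\big\}.$$

Let $t'\downarrow t$. By Carathéodory's theorem, the compactness of $\Lambda$ and the closed graph of $\mathcal H$, the vector $(0,\dot y(t))$ lies in the convex hull of the sets $\mathcal H(x,y(t))$ with $(x,y(t))\in\Lambda$. Part (ii) finishes the proof. ∎

### 5.3 Characterization of limit sets

A *chain path* of a DI is a bounded path on $[0,\infty)$ that solves the DI on successive intervals of length at least 1, and whose jumps between these intervals tend to zero. Every bounded solution is a chain path.

**Theorem 5.3** [limit set and converse]. *Assume (A1)–(A3) and (A6), and let $\lambda$ be single-valued and continuous.*

*(i) For every chain path $y(\cdot)$ of (6), there is a disturbance $E$ for which (A4) and (A5) hold and $Y_n-y(t^b(n))\to0$ almost surely.*

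*(ii) A non-empty compact set is almost surely the limit set of $\{Y_n\}$, for some disturbance for which (A4) and (A5) hold, if and only if it is internally chain transitive for (6).*

*If $d_2=0$, both statements hold for $\{X_n\}$ and (5), with $t^a$ in place of $t^b$ and no assumption on $\lambda$.*

**Proof.** (i) Put $z(t)=(\lambda(y(t)),y(t))$ and $v(t)=(0,\dot y(t))$. If $d_2=0$, put $z=x$ and $v=\dot x$, and use the clock $t^a$. In both cases $v(t)\in\mathcal H(z(t))$ a.e. The path $z(\cdot)$ lies in a compact set $D$, and its oscillation over short, late time intervals tends to zero.

*Step 1: realizing one cell.* Let $(g,\nu)$ be a cell at a point $z'$. Apply Lemma 2.1(ii) to the family $F(z''+A_t\cdot)$, with $|z''-z'|\le1$, real $t\ge1$ and $r=|z''-z'|+1/t$. Along the resulting curve, $t$ is continuous and tends to infinity, so it takes every large integer value. Hence there are points $z^g_n\to z'$ such that $F(z^g_n+A_n\cdot)\to g$ along the full sequence of integers.

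A *block* of length $L$ for this cell, started at time $n$, is defined as follows. Choose $E_n$ so that $\tilde Z_{n+1}=z^g_n$, and make no further disturbance before time $n+L$.

Given $\mathscr G_{n+1}$, the law of $(h_{n+1},\dots,h_{n+L})$ depends only on $n$ and $S_{n+1}$. As $n\to\infty$, it converges to the law of the drifts of the walk (4) started from $(PM,S_{n+1})$. This follows by induction on $L$, using the continuity argument of Lemma 4.1(i) and $A_{n-1}^{-1}A_n\to I$. If $La(n)\le1$, Gronwall's inequality bounds the second moments of these drifts uniformly.

By Lemma 4.4, the initial law of the limiting walk is absolutely continuous with respect to the ergodic law $\nu$. The ergodic theorem now shows that for each $\eta>0$, all large $L$, and all $n$ large enough depending on $L$,

$$\Big|\,\mathbb E\Big[\frac1L\sum_{i=1}^Lh_{n+i}\ \Big|\ \mathscr F_n\Big]-v(g,\nu)\Big|\le\eta.\tag{10}$$

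*Step 2: the schedule.* We proceed in stages $\ell=1,2,\dots$. For stage $\ell$, take a finite $1/\ell$-net of the graph of $\mathcal H$ over $D$. For each net point $(z',v')$, choose $k_\ell$ cells at $z'$, with repetitions allowed, whose velocities have arithmetic mean within $1/\ell$ of $v'$. The number $k_\ell$ can be the same for all net points. Then choose $L_\ell\ge\ell$ so that (10) holds, for large $n$, for all these cells with $\eta=1/\ell$.

A *round* consists of $k_\ell$ consecutive blocks of length $L_\ell$. For a round $I$, let $z_I$ be the value of $z(\cdot)$ at its start, and let $v_I$ be the mean of $v(\cdot)$ over its time interval. By Lemma 4.3 and compactness, for every sufficiently late round the pair $(z_I,v_I)$ is within $2/\ell$ of a net point. In that round we run the cells of that net point.

Each stage consists of complete rounds. We start stage $\ell$ at an index $m_\ell$ so large that, from then on:

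- the approximations just described hold, and $|z_n^g-z'|\le1/\ell$ for the cells used;
- $k_\ell L_\ell\,a(n)\le1/\ell$, and each step size varies by a factor of at most $1+1/\ell$ over a round;
- $L_\ell\sum_{n\ge m_\ell}a(n)^2\le2^{-\ell}$.

The disturbance times are deterministic, and their gaps tend to infinity.

*Step 3: verification.* Each block starts within $o(1)$ of the path $z(\cdot)$. It moves by $o(1)$, by Gronwall's inequality and the convergence of $\sum A_nM_{n+1}$. Thus $Z_n-z(t^b(n))\to0$ almost surely, which also gives (A5).

Let $c\in\{a,b\}$. The block sums of $c(n)h_n$, minus their conditional means at the start of the block, are martingale differences. Their variances add up to at most $C\sum_\ell2^{-\ell}$, so their series converges almost surely. Together with (10), this shows that on all $c$-windows

$$\sum_{I_j}c(n)h_n=\sum_{I_j}c(n)v_{I(n)}+o(1),$$

where $I(n)$ is the round that contains $n$.

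Now use $A_nE_n=Z_{n+1}-Z_n-A_n(h_n+M_{n+1})$. Over $a$-windows, the increment of $X$ and the first component of the sum above both tend to zero. Over $b$-windows, the increment of $Y$ and the second component both equal the increment of $y(\cdot)$ up to $o(1)$. This proves (A4). If $d_2=0$, the latter comparison applies to $X$ and $x(\cdot)$ over $a$-windows.

(ii) The map $\mathcal H_2$ has closed graph and compact convex values. They are non-empty because $\lambda(y)$ is an equilibrium of (5). After composition with the projection onto a large ball, $\mathcal H_2$ is Marchaud. Necessity then follows from Theorem 5.2 and Section 2.3.

Conversely, take an internally chain transitive set. For $k=1,2,\dots$, join the points of a $1/k$-net of the set by chains with jumps at most $1/k$ and segments longer than 1. Their concatenation is a chain path whose limit set is the given set. Apply (i). ∎

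### 5.4 Reduction to an ordinary differential equation

From now on $E\equiv0$ and (A5), (A6) hold. Disturbances can repeatedly push the iterate off an attracting discontinuity. We show that without them a single cell is selected there.

Let $\Sigma\subseteq\mathbb R^d$ be a $C^3$ manifold on which $(x,y)\mapsto y$ is a submersion. For $z\in\Sigma$, let $T_z\subseteq\mathbb R^{d_1}$ be the tangent space of the fibre of $\Sigma$ through $z$. For $z'=(x',y')$ near $z$, let $x''$ be the point of the fibre over $y'$ nearest to $x'$, and put $N(z')=x'-x''$. The map $N$ is $C^2$, and $(D_xN)^{\top}N=N$. Finally, put

$$F_z(u)=\lim_{\eta\downarrow0}F(z+\eta(u,0)),\qquad u\in\mathbb R^{d_1}.$$

This limit exists by (O1). We regard $F_z$ as an environment that does not depend on the last $d_2$ coordinates.

**Definition** [sharp manifold]. The manifold $\Sigma$ is *sharp* if the following hold at every $z\in\Sigma$.

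- **(S1)** For a.e. $u$, we have $F(z'+\eta(u',0))\to F_z(u)$ as $\Sigma\ni z'\to z$, $u'\to u$ and $\eta\downarrow0$.
- **(S2)** There are $\delta>0$ and Lipschitz, positively homogeneous functions $\chi(\cdot,s)$ such that, for all $s$ and all $z'$ near $z$, with $N=N(z')$,
$$\langle h_1(z',s),N\rangle+\sum_{s'}\Pi(z')(s,s')\chi(N,s')-\chi(N,s)\le-\delta|N|.$$

Condition (S1) has two consequences. First, moving $z'$ along the fibre shows that $F_z$ is invariant under translations in $T_z$. Second, if $\Sigma\ni z_k\to z$, $w_k\to w$ and $n_k\to\infty$, then

$$F\big(z_k+A_{n_k}(w_k+\cdot)\big)\to\tau_wF_z.\tag{11}$$

Indeed, by the submersion property, a displacement of order $b(n_k)$ in $y$ can be absorbed by moving $z_k$ along $\Sigma$ by $O(b(n_k))=o(a(n_k))$.

For (S2) we use the following criterion. Suppose $\Pi$ is continuous at $z$, and there are Lipschitz, positively homogeneous functions $r_s$ such that

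$$\langle h_1(z',s),N\rangle\le r_s(N)+o(|N|)\ \text{ as }z'\to z,\qquad \bar r:=\sum_s\mu_z(s)r_s<0\ \text{ on }T_z^\perp\setminus\{0\}.\tag{12}$$

Then (S2) holds at $z$. To see this, let $\chi(p,\cdot)$ be the mean zero solution of the Poisson equation $(I-\Pi(z))\chi(p,\cdot)=r_\cdot(p)-\bar r(p)$, and note that $N/|N|$ approaches $T_z^\perp$ as $z'\to z$.

**Theorem 5.4** [selection of a cell]. *Let $\Sigma$ be sharp. For every $z\in\Sigma$, the walk in $F_z$ has a unique stationary distribution $\nu_z$. The velocity $v^*(z)=v(F_z,\nu_z)$ is continuous on $\Sigma$. Almost surely:*

*(i) a fast limit trajectory satisfies $\dot x=v_1^*(x,y)$ on every open time interval that it spends in $\Sigma$;*

*(ii) a slow limit trajectory satisfies $\dot y=v_2^*(\lambda(y),y)$ at every time at which $\lambda(y)$ is a single point and $(\lambda(y),y)\in\Sigma$.*

**Proof.** Cover $\Sigma$ by countably many open balls $D$ such that $\Sigma\cap\bar D$ is compact and (S2) holds near $\bar D$. Fix one of them, and extend $N$ from a neighbourhood of $\bar D$ to a compactly supported $C^2$ map.

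*Step 1: a drift inequality.* For an integer $R\ge1$, define $\Phi\ge0$ by $\Phi(0)=0$ and $\nabla\Phi(u)=u/\max(R,|u|)$. This gradient is $1/R$-Lipschitz. Put

$$\zeta_n=N(Z_n)/a(n),\qquad p_n=\nabla\Phi(\zeta_n),\qquad W_n=\Phi(\zeta_n)+\chi(p_n,S_n).$$

Recall that $b(n)/a(n)\to0$ and $1/a(n+1)-1/a(n)\to0$. On $\{Z_n\in D\}$, Taylor's formula therefore gives

$$\mathbb E[\zeta_{n+1}-\zeta_n\mid\mathscr F_n]=D_xN(Z_n)h_1(Z_n,S_n)+o(1),\qquad\mathbb E\big[|\zeta_{n+1}-\zeta_n|^2\mid\mathscr F_n\big]\le C.$$

The vector $p_n$ is a non-negative multiple of $N(Z_n)$, and $|p_{n+1}-p_n|\le|\zeta_{n+1}-\zeta_n|/R$. Hence (S2) yields, on the same event,

$$\mathbb E[W_{n+1}-W_n\mid\mathscr F_n]\le-\delta|p_n|+C/R+o(1).\tag{13}$$

The constant $C$ does not depend on $R$, and $|p_n|=1$ when $|\zeta_n|\ge R$.

*Step 2: the cell.* By (S1), the map $z\mapsto F_z$ is continuous on $\Sigma$. So the set

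$$\mathcal C_R=\{(z,\tau_wF_z,s):\ z\in\Sigma\cap\bar D,\ |w|\le2R,\ s\in\mathcal S\}$$

is compact.

Condition (S2) passes to $F_z$, with $N$ replaced by the projection onto $T_z^\perp$. Thus (13) holds, without the $o(1)$ term, for the walk in $F_z$ projected on $T_z^\perp$. Sum this inequality and use $\mathbb P(|M|>R)\le C/R$. It follows that every Cesàro limit of the $Q$-chain started at $(z,F_z,s)$ gives $\mathcal C_R$ mass at least $1-C/R$, for all $R$.

Such a limit is stationary and is carried by the orbit of $F_z$. Proposition 4.2(ii) and Lemma 4.4 give existence and uniqueness of $\nu_z$. The mass bound and stationarity persist under limits $z_k\to z$, so uniqueness gives the continuity of $v^*$.

*Step 3: the recursion.* In either case, take the $c$-windows that correspond to a short time interval at the time in question. The iterates in these windows eventually lie in one ball $D$. In case (ii) this holds because $\Lambda$ is compact and has a single point over $y$.

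Moreover, $c(n_j)W_{n_j}\le \frac{c(n_j)}{a(n_j)}|N(Z_{n_j})|+o(1)$, and the right side tends to zero. In case (i) the reason is that the trajectory lies in $\Sigma$. In case (ii) it is that $b/a\to0$. Since $W_n$ is bounded below, summation by parts gives

$$\liminf_j\sum_{I_j}c(n)(W_{n+1}-W_n)\ge0.$$

The martingale part of $\sum c(n)\mathbf 1\{Z_n\in D\}(W_{n+1}-W_n)$ converges almost surely. By (13), the indices with $|\zeta_n|>R$ therefore have asymptotic relative weight at most $C/R$. Martingale convergence gives the same bound for the indices with $|M_n|>R$. Along the other indices, all limit points of $\xi_n$ lie in $\mathcal C_R$, by (11).

So every limit $\gamma$ in Lemma 5.1 is carried by $\bigcup_R\mathcal C_R$. By Proposition 4.2(ii), $\int\bar v\,d\gamma=\int v^*(z)\,d\gamma$. Use (7) and shrink the time interval to obtain both claims. ∎

We now show that sharpness is generic for monotone fast problems. These include subgradient descent on nonsmooth, strongly convex objectives, such as the fast recursion in the application of [1].

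**Theorem 5.5** [generic o.d.e.]. *Suppose that $\Pi$ depends only on $y$, with stationary distribution $\mu_y$, and that $h_1=w-B$ for a constant vector $w$. Suppose that each $B(\cdot,y,s)$ is monotone and each $\sum_s\mu_y(s)B(\cdot,y,s)$ is strongly monotone. Let $h_2$ be arbitrary, subject to (A1).*

*For every $w$ outside a thin set, there is an open set $\mathcal O\subseteq\mathbb R^{d_2}$ with thin complement on which $\lambda$ is single-valued and the following holds. Almost surely, whenever a slow limit trajectory is in $\mathcal O$, it satisfies*

$$\dot y=\int\lim_{\eta\downarrow0}h_2\big(\lambda(y)+\eta u,\,y,\,s\big)\ \nu_{(\lambda(y),y)}(du,ds).\tag{14}$$

*The right side is continuous on $\mathcal O$.*

**Proof.** *Step 1: a partition.* There is a finite partition of $\mathbb R^d$ into definable $C^3$ manifolds, each satisfying (S1). To construct it, apply (O3) to $(z,u,\eta)\mapsto F(z+\eta(u,0))$ on $\Sigma\times\mathbb R^{d_1}$, where $\Sigma$ is a definable manifold. The exceptional set has thin fibres over all $z$ outside a closed thin subset of $\Sigma$. Remove that subset, split it into manifolds, and continue by induction on dimension. The partition does not depend on $w$.

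Discard a closed thin set of values of $y$. For the remaining values we may then assume that:

- the projections of all the manifolds to $y$ are submersions;
- $\Pi$ is continuous at $y$;
- $B$ is jointly continuous at $(x,y)$ for a.e. $x$.

*Step 2: the fast equilibrium.* For $z=(x,y)$ define

$$K_s(z)=\{k:\ \langle B(x',y,s)-k,\,x'-x\rangle\ge0\text{ for all }x'\},\qquad K(z)=\sum_s\mu_y(s)K_s(z).$$

These sets are compact and convex, and they depend definably on $z$. Let $\sigma_s$ be the support function of $K_s(z)$, and let $B_z(u,s)=\lim_{\eta\downarrow0}B(x+\eta u,y,s)$.

By monotonicity, $B_z(u,s)$ belongs to $K_s(z)$. By the definition of $K_s(z)$, it maximizes $\langle\cdot,u\rangle$ over that set. Hence

$$\langle B_z(u,s),u\rangle=\sigma_s(u),\qquad B_z(\cdot,s)=\nabla\sigma_s\ \text{ a.e.}\tag{15}$$

Let $k$ be a cluster value of $B(\cdot,s)$ at $z$. For a.e. $u$, almost all points of the ray $(x+\eta u,y)$ are points of joint continuity. At such points $\langle B(x+\eta u,y,s)-k,u\rangle\ge0$. Thus $\langle k,u\rangle\le\sigma_s(u)$ for a.e. $u$, and so $k\in K_s(z)$. As in Lemma 4.3, it follows that $\mathcal H_1(z)\subseteq w-K(z)$.

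The map $K(\cdot,y)$ is strongly monotone, as one sees by comparing with the averaged $B$ at two interior points of a segment. The solutions of (5) therefore contract exponentially. Hence $\lambda(y)$ is a single point, the unique $x$ with $w\in K(x,y)$. In particular, $\lambda$ is definable on the retained values of $y$.

*Step 3: a dimension count.* Let $\Sigma$ be the manifold of the partition that contains $z$. By (15), $\nabla\sigma_s$ is invariant under translations in $T_z$. So $\sigma_s(u+e)=\sigma_s(u)+\sigma_s(e)$ for $e\in T_z$, and $\sigma_s$ is linear on $T_z$. Consequently $K(z)$ lies in a translate of $T_z^\perp$, which has dimension $d-\dim\Sigma$.

Call $(z,w)$ *degenerate* if $w$ lies on the boundary of $K(z)$ relative to this affine space. The degenerate pairs over $\Sigma$ form a definable set of dimension at most

$$\dim\Sigma+(d-\dim\Sigma-1)=d-1.$$

Its image under $(x,y,w)\mapsto(y,w)$ is thin in $\mathbb R^d$. Hence, for $w$ outside a thin set, the pair $((\lambda(y),y),w)$ is degenerate only for $y$ in a thin set. Discard the closure of this set and of the set of discontinuities of $\lambda$. What remains is $\mathcal O$.

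*Step 4: sharpness.* Let $y\in\mathcal O$ and $z=(\lambda(y),y)$. Put $r_s(p)=\langle w,p\rangle-\sigma_s(p)$. Nondegeneracy gives $\bar r<0$ on $T_z^\perp\setminus\{0\}$.

Let $z'=(x',y')\to z$, with $N(z')=\rho\theta$, $\rho>0$, $|\theta|=1$ and $\theta\to\theta_\infty$. For $t>0$, monotonicity gives

$$\big\langle B(z',s)-B(x'-\rho\theta+t\rho u,\,y',\,s),\ \theta-tu\big\rangle\ge0.$$

By (S1), for a.e. $u$ the second value of $B$ tends to $B_z(u,s)$. Hence

$$\liminf\,\langle B(z',s),\theta\rangle\ge\langle B_z(u,s),\theta_\infty\rangle-Ct|u|.$$

Let $t\downarrow0$ and then $u\to\theta_\infty$. By (15), the right side tends to $\sigma_s(\theta_\infty)$. This proves (12), and therefore (S2) at $z$.

Condition (S2) is open, so $z$ lies in a sharp open subset of $\Sigma$. There are finitely many manifolds in the partition. After discarding one more closed thin set, the manifold that contains $(\lambda(y),y)$ is locally constant on $\mathcal O$. Theorem 5.4 now gives (14) and the continuity of its right side. ∎

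## 6 Application: Constrained convex optimization

Let $\Pi$ be a fixed irreducible matrix with stationary distribution $\mu$. Let the additive noise be $\mathcal N(0,\sigma^2I)$, where $\sigma>0$ is arbitrary. A subscript $\mu$ denotes the average over $s$. The problem is

$$\min_yJ_\mu(y)\quad\text{subject to}\quad G_\mu(y)\le0.$$

We assume that $J(\cdot,s)$ and $G(\cdot,s)$ are definable, convex and $C^1$, that $\nabla J$ has linear growth, and that $\nabla G$ is bounded. We also assume that $J_\mu$ is strongly convex and that $G_\mu$ takes a negative value. Let $y^*$ be the solution.

The switching method [21, 22] descends the objective when a test reports feasibility, and descends the constraint otherwise:

$$Y_{n+1}=Y_n-c(n)\big[\mathbf 1\{X_n\le0\}\nabla J(Y_n,S_n)+\mathbf 1\{X_n>0\}\nabla G(Y_n,S_n)-M^{(2)}_{n+1}\big].\tag{16}$$

We compare two tests.

- The *exact test* takes $X_n=G_\mu(Y_n)$ and $c=a$. This is a single timescale recursion in $Y_n$.
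- The *two timescale test* does not require knowledge of $\mu$. It takes $c=b$ and $X_{n+1}=X_n+a(n)[G(Y_n,S_n)-X_n+M^{(1)}_{n+1}]$.

**Theorem 6.1** [switching under Markov noise].

*(i) With the two timescale test, (A5) implies $Y_n\to y^*$ almost surely, for every irreducible $\Pi$.*

*(ii) With the exact test, the same conclusion holds if all rows of $\Pi$ are equal.*

*(iii) If the rows of $\Pi$ are not all equal, there is a problem with a quadratic objective and a linear constraint on which the method with the exact test converges almost surely to a point other than $y^*$.*

**Proof.** (i) and (ii). In case (i), $\lambda=G_\mu$. In both cases, Theorem 5.2 and Lemma 4.5 show that the limit trajectories of $Y$ satisfy

$$\dot y=-\theta\nabla J_\mu(y)-(1-\theta)\nabla G_\mu(y),\qquad\theta\in[0,1].$$

Here $\theta=1$ where $G_\mu<0$, and $\theta=0$ where $G_\mu>0$. At a.e. time with $G_\mu=0$ we have $\langle\nabla G_\mu,\dot y\rangle=0$. Since $\nabla G_\mu\neq0$ there, this forces $\theta>0$. By convexity,

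$$\tfrac12\tfrac d{dt}|y-y^*|^2\le-\theta\big(J_\mu(y)-J_\mu(y^*)\big)-(1-\theta)G_\mu(y),$$

which is negative at a.e. time with $y\ne y^*$.

Take a limit trajectory through a limit point of $\{Y_n\}$ that is farthest from $y^*$. Unless this point is $y^*$, the past of the trajectory contains limit points that are farther away. Hence $Y_n\to y^*$.

(iii) Choose $s_0$ with $\Pi(s_0,\cdot)\ne\mu$. Write $y=(y_1,y_2)\in\mathbb R\times\mathbb R^{\mathcal S}$, and let $\mathbf e_s$ be the unit vectors of $\mathbb R^{\mathcal S}$. For $\kappa>0$ put

$$G(y,s)=\kappa y_1,\qquad J(y,s)=-\kappa\mathbf 1\{s=s_0\}\,y_1+\tfrac12y_1^2+\tfrac12|y_2-\mathbf e_s|^2.$$

Then $y^*=(0,\mu)$.

The iterates are bounded. To see this, add to $Y_n$ the vanishing tail $\sum_{k\ge n}a(k)M^{(2)}_{k+1}$. The first coordinate of the new sequence moves towards zero whenever it is large. At each step, the second coordinate is either unchanged or replaced by a convex combination of itself and a bounded vector.

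Off $\Sigma=\{y_1=0\}$, the first component of the mean field points towards $\Sigma$ and is bounded away from zero. Every bounded solution on $\mathbb R$, and hence every limit trajectory, therefore lies in $\Sigma$. Condition (S1) is clear, and (12) holds with $r_s(p)=-\kappa p_1^+-\kappa\mathbf 1\{s=s_0\}p_1^-$. So $\Sigma$ is sharp.

Its cell is given by the stationary scalar walk

$$U_{n+1}=U_n+\kappa j_n+M_{n+1},\qquad j_n=\mathbf 1\{U_n\le0,\ S_n=s_0\}-\mathbf 1\{U_n>0\}.\tag{17}$$

Put $\iota_n=\mathbf 1\{U_n>0\}$ and $p=\mathbb P(\iota_n=1)\in(0,1)$. Let $\pi$ be the law of $S_n$ given $\iota_n=0$. By Theorem 5.4(i), limit trajectories satisfy $\dot y_2=(1-p)(\pi-y_2)$. Therefore $Y_n\to(0,\pi)$ almost surely.

It remains to show that $\pi\ne\mu$ for large $\kappa$. We use the fact that a stationary real sequence with integrable increments has mean increment zero, which follows by truncation.

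Modulo $\kappa$, the sequence $U_n$ is a stationary Gaussian random walk, so it is uniformly distributed. Hence the level $\ell_n=\lceil U_n/\kappa\rceil$ satisfies

$$\ell_{n+1}=\ell_n+j_n+\varepsilon_n,\qquad\varepsilon_n\in\mathbb Z,\qquad\mathbb E|\varepsilon_n|=\mathbb E|M_1|/\kappa\le\sigma/\kappa.$$

Taking mean increments of $(\ell_n-1)^+$ and of $(-\ell_n)^+$ gives

$$\mathbb P(\ell_n\ge2)\le\sigma/\kappa,\qquad\mathbb P(\ell_n\le-1,\ S_n=s_0)\le\sigma/\kappa.$$

So, outside an event of probability at most $3\sigma/\kappa$, we have $\iota_{n+1}=\mathbf 1\{\iota_n=0,\ S_n=s_0\}$.

Suppose $\pi=\mu$. Then $\iota_n$ and $S_n$ are independent. Since $\mathbb Ej_n=0$, we get $p=(1-p)\mu(s_0)$, so $p$ does not depend on $\kappa$. Computing $\mathbb P(\iota_{n+1}=1,S_{n+1}=s)$ in two ways now gives

$$p\,|\mu(s)-\Pi(s_0,s)|\le3\sigma/\kappa\qquad\text{for all }s.$$

This is false for large $\kappa$. ∎

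**Remark.** Neither earlier mean field detects the difference between the two tests. In the example, Filippov's inclusion predicts $y^*$ for both. The inclusion built from (2) has a continuum of equilibria for both, because it lets the switch depend on $s$.

**Remark.** The same cell shows that (14) can differ from the averaged slow drift even when that average is linear. Take

$$h_1=\kappa\mathbf 1\{x\le0,\ s=s_0\}-\kappa\mathbf 1\{x>0\}-x,\qquad h_2=\mathbf 1\{x\le0\}(\mathbf e_s-\mu)-y.$$

Then $\bar h_2(x,y)=-y$ for every $x$. As above, the iterates are bounded, $\lambda\equiv0$, and $\{x=0\}$ is sharp with walk (17). Theorem 5.4(ii) gives $Y_n\to(1-p)(\pi-\mu)$, which is non-zero for large $\kappa$.

## 7 Conclusions and directions for future work

For definable data, the interaction between Markov noise and a discontinuity is described by finite dimensional stationary walks. Their velocities give inclusions on both timescales. With irreducible noise and a unique fast equilibrium, the slow inclusion is exact under rare, negligible disturbances. For undisturbed recursions with a generic strongly monotone fast problem, it reduces to (14) outside a thin set.

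The following questions are not settled here.

1. For $E\equiv0$ and away from sharp manifolds, Theorem 5.2 is only an upper bound. Which mixtures of cells occur there, in particular on the thin set excluded in Theorem 5.5?
2. Does the classification extend to the compact state spaces of [1]? The finiteness of $\mathcal S$ is what allows Lemmas 2.1 and 2.2 to be applied.
3. What replaces cells when the additive noise has no density? The kernel $Q$ then need not be weak Feller.
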